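# Shrinking in Undirected Maximum Flow Problems: a Short Proof by Balancing Excesses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinking a vertex set to a single vertex makes a flow problem smaller, but it can create flows that the original network cannot carry. For undirected networks, Liers and Pardella (Discrete Appl. Math. 159, 2011) showed that this does not happen if the set avoids source and sink and satisfies capacity conditions of Padberg–Rinaldi type. We give a short, self-contained proof of their theorem, including the fact that every flow in the shrunk network can be rerouted locally. We spread the flow over the original edges so that the sum of squared excesses is minimum. If an excess remained, inspecting paths with at most two edges would exhibit a violated condition. The proof needs neither induction nor the max-flow min-cut theorem, whose undirected version follows as a special case.

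*Keywords:* maximum flow, subgraph shrinking, Padberg–Rinaldi conditions, balanced flow

## 1. Introduction

Maximum flow instances can often be reduced in size before they are solved. A basic reduction replaces a set of vertices by one supervertex. It is useful only if a flow found in the smaller network can be turned back into a flow in the given one.

We use the following formulation. A network is a finite undirected graph $G=(V,E)$ with a source $s$, a sink $t$, and real capacities $c(u,v)=c(v,u)\ge 0$. We set $c(u,v)=0$ if $u=v$ or if $u$ and $v$ are not adjacent. For a function $h$ on $V\times V$ and $A,B\subseteq V$, let $h(A,B)=\sum_{a\in A,\,b\in B}h(a,b)$, and abbreviate $c_A=c(A,V\setminus A)$. For $g:V\times V\to\mathbb R$, the *excess* of a vertex $v$ is $e_g(v)=g(V,v)$, and $e_g(A)=g(V,A)$ is the total excess of $A$. Consider the constraints

$$\textit{(capacity constraints)}\qquad g(u,v)=-g(v,u)\le c(u,v)\quad\forall u,v\in V,\tag{1}$$

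$$\textit{(flow conservation)}\qquad e_g(v)=0\quad\forall v\in V\setminus\{s,t\}.\tag{2}$$

A function satisfying (1) is a *pseudoflow*. If it also satisfies (2), it is a (feasible) *flow* of *value* $e_g(t)$. We call any ordered pair $(u,v)$ an *arc*, and say that it is *saturated* if $g(u,v)=c(u,v)$. In particular, arcs of capacity zero are saturated.

Padberg and Rinaldi [7] introduced shrinking conditions for the minimum cut problem. Such conditions are justified by an exchange argument that moves vertices from one side of a cut to the other; Lange, Andres and Swoboda [5] treat arguments of this kind for multicut and max-cut. Liers and Pardella [6, Theorem 4] carried the general condition of [7] over to $s$-$t$ flows. They reroute flow explicitly, first in triangles, then recursively in sets with one common neighbour, and finally in the general case by a discussion of cases.

The shortest earlier route known to us combines the exchange argument with the max-flow min-cut theorem of Ford and Fulkerson [3]. It shows that the optimum value is preserved. To obtain local rerouting in this way, one also has to set up an auxiliary supply-demand problem and verify the cut condition of Gale [4]. In both forms, the existence of the flow is delegated to a theorem whose undirected version is itself a special case of the shrinking theorem.

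The proof given here uses one minimization and one inequality, and it quotes no result on flows or cuts. The minimization is a known device. Awerbuch and Leighton [1] route flow by local balancing against a potential function. Devanur, Papadimitriou, Saberi and Vazirani [2] define *balanced flows* by minimizing the $\ell_2$-norm of a surplus vector, and Lemma 1 below is a version of their optimality condition. Minimizing the $\ell_1$-norm of the excess is a standard way to prove Hoffman's circulation theorem [8, Theorem 11.2]. Our contribution is to apply balancing to shrinking, where it turns out that paths with at most two edges suffice and that the two sets in the Padberg–Rinaldi condition can be read off the minimizer.

Section 2 contains the complete proof. In Section 3 we compare it with the cut argument and deduce the undirected max-flow min-cut theorem. Section 4 concludes.

## 2. Shrinking Vertex Sets by Balancing

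Throughout this section, fix a nonempty set $Z\subseteq V\setminus\{s,t\}$ and a set $Y\subseteq V\setminus Z$. An edge is *local* if it joins two vertices of $Z$, or a vertex of $Z$ to a vertex of $Y$.

### 2.1. Lifts and Saturated Arcs

The shrunk network $G/Z$ has a supervertex $\zeta$ in place of $Z$, with $c(v,\zeta)=c(v,Z)$ for $v\notin Z$. A pseudoflow $g$ in $G$ induces a pseudoflow $g/Z$ in $G/Z$, which has the value $g(v,Z)$ on $(v,\zeta)$ and agrees with $g$ away from $\zeta$. The excess of $\zeta$ is $e_g(Z)$, and all other excesses stay the same. Hence flows are mapped to flows of the same value.

A *lift* of a flow $f$ in $G/Z$ is a pseudoflow $g$ in $G$ with $g/Z=f$. Lifts always exist: put zero inside $Z$, and split each $f(v,\zeta)$ among the edges from $v$ to $Z$ in proportion to their capacities. Every lift satisfies (2) outside $Z$ and has $e_g(Z)=0$. Thus a lift is a flow as soon as no vertex of $Z$ has positive excess.

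**Observation 1.** *Let $g$ be a pseudoflow that saturates all arcs from $A$ to $B$, where $A,B\subseteq V$ are disjoint. Then*

$$e_g(A)\le c_A-2c(A,B)\qquad\text{and}\qquad -e_g(B)\le c_B-2c(A,B).$$

Indeed, exactly $c(A,B)$ units leave $A$ towards $B$, and the other edges into $A$ deliver at most their capacity $c_A-c(A,B)$. Likewise, $B$ receives $c(A,B)$ units from $A$ and sends at most $c_B-c(A,B)$ elsewhere.

### 2.2. Balancing Along Short Paths

**Lemma 1.** *Let $g_0$ be a lift of a flow $f$ in $G/Z$. There is a lift $g$ of $f$ that differs from $g_0$ only on local edges and has the following property. If $w,u\in Z$ and $e_g(w)>e_g(u)$, then $(w,u)$ is saturated, and for every $y\in Y$ at least one of $(w,y)$ and $(y,u)$ is saturated.*

PROOF (LEMMA 1). The lifts of $f$ that differ from $g_0$ only on local edges form a nonempty compact set. Choose $g$ in this set minimizing $\sum_{z\in Z}e_g(z)^2$. If the property fails, we can send a small amount $\varepsilon>0$ along the path $w,u$ or along a path $w,y,u$ without violating (1). This changes only local edges and leaves $g/Z$ as it is. It moves $\varepsilon$ units of excess from $w$ to $u$, so the sum of squares drops by $2\varepsilon\,(e_g(w)-e_g(u)-\varepsilon)$. For small $\varepsilon$ this is positive, a contradiction. □

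### 2.3. The Shrinking Theorem

**Theorem 2 (Liers and Pardella [6, Theorem 4]).** *Let $G$ be an undirected network, $\emptyset\ne Z\subseteq V\setminus\{s,t\}$, and $Y\subseteq V\setminus Z$. Suppose that for every partition of $Z$ into nonempty sets $W$ and $U$ and for every $T\subseteq Y$, at least one of the following holds:*

(a) $c_W\le 2\,c(W,\;U\cup T)$,

(b) $c_U\le 2\,c(U,\;W\cup(Y\setminus T))$.

*Then $g\mapsto g/Z$ maps the flows in $G$ onto the flows in $G/Z$ and preserves their values. Moreover, every lift of a flow $f$ in $G/Z$ can be turned into a flow $g$ in $G$ with $g/Z=f$ by changing local edges only.*

PROOF (THEOREM 2). By Section 2.1 it suffices to show that the lift $g$ from Lemma 1 has no positive excess in $Z$. Suppose it has, and let

$$W=\{z\in Z\mid e_g(z)>0\},\qquad U=Z\setminus W,$$
$$T=\{y\in Y\mid \text{all arcs from } W \text{ to } y \text{ are saturated}\}.$$

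As $e_g(Z)=0$, we have $e_g(W)>0>e_g(U)$, so both $W$ and $U$ are nonempty. By Lemma 1, all arcs from $W$ to $U$ are saturated. Each $y\in Y\setminus T$ is entered by an unsaturated arc from $W$, so by Lemma 1 all arcs from $y$ to $U$ are saturated too. Hence $g$ saturates all arcs from $W$ to $U\cup T$ and all arcs from $W\cup(Y\setminus T)$ to $U$. Observation 1 gives

$$0<e_g(W)\le c_W-2c(W,\,U\cup T),\qquad 0<-e_g(U)\le c_U-2c(W\cup(Y\setminus T),\,U).$$

So both (a) and (b) fail, a contradiction. □

Conditions (a) and (b) are exactly those of [6]. There it is also assumed that $|Z|\ge2$ and that $Y$ consists of common neighbours of $Z$, which we do not need. The correspondence between flows in [6] is the one proved here: each flow on either side yields a flow of the same value on the other. The map $g\mapsto g/Z$ need not be injective, since it forgets circulations inside $Z$.

### 2.4. Special Cases

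The other undirected shrinking rules of [6], applied to sets avoiding $s$ and $t$, are instances of Theorem 2.

- The single-edge rule has $Z=\{v,w\}$, $Y=\emptyset$ and $c_{\{v\}}\le2c(v,w)$. Here (a) holds for $W=\{v\}$ and (b) holds for $W=\{w\}$.
- The undirected triangle rule and its extension [6, Lemmas 1 and 2] have $Y=\{q\}$ and assume $c_W\le2c(W,U\cup\{q\})$ for all partitions. This gives (a) for $T=\{q\}$ and, with $W$ and $U$ exchanged, (b) for $T=\emptyset$.
- In [6, Theorem 3] condition (a) always holds, and [6, Corollary 5] is the case $|Z|=2$.

The directed rules of [6] are separate results, which we do not treat.

## 3. Shrinking Contains the Max-Flow Min-Cut Theorem

For comparison, we recall the exchange argument in the style of [7]. Let $S$ contain $s$ but not $t$, and suppose that $W=Z\cap S$ and $U=Z\setminus S$ are nonempty. Put $T=Y\setminus S$. Then

$$c_{S\setminus W}-c_S=c_W-2c(W,V\setminus S),\qquad c_{S\cup U}-c_S=c_U-2c(U,S).$$

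The first difference is nonpositive under (a), and the second under (b). So some minimum $s$-$t$ cut does not split $Z$.

This calculation plays the role of Observation 1, but it produces no flow. To complete it from first principles, one has to add a proof of the max-flow min-cut theorem, with its extremal flow, augmenting paths and set of reachable vertices. Local rerouting then still requires the auxiliary problem mentioned in the introduction. In Section 2, Lemma 1 and the definition of $T$ replace all of these steps.

If only the optimum value is wanted and the max-flow min-cut theorem is taken for granted, the exchange argument is of course short as well. However, the theorem it quotes is already the case $Y=\emptyset$ of what is to be proved.

**Corollary 3 (Ford and Fulkerson [3]).** *In an undirected network with source $p$ and sink $q$, the maximum value of a flow equals the minimum capacity $\lambda$ of a $p$-$q$ cut.*

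PROOF (COROLLARY 3). The value of a flow is the net amount crossing any $p$-$q$ cut, so it is at most $\lambda$. For the converse, let $Z$ be the vertex set of the network. Form $G$ by adding vertices $s,t$ and edges $sp$, $qt$ of capacity $\lambda$, and take $Y=\emptyset$.

Consider a partition of $Z$ into nonempty sets $W$ and $U$. If $W$ contains neither $p$ nor $q$, then $c_W=c(W,U)$ and (a) holds. If it contains both, (b) holds for the same reason. Otherwise $c_W=\lambda+c(W,U)\le2c(W,U)$, which is (a).

The network $G/Z$ is the path $s,\zeta,t$ and carries a flow of value $\lambda$. By Theorem 2 so does $G$, and the restriction of that flow to $Z$ is a $p$-$q$ flow of value $\lambda$. □

Any self-contained proof of Theorem 2 therefore also proves the undirected max-flow min-cut theorem. The proof in Section 2 handles arbitrary $Y$ and local rerouting with the same single extremal choice.

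## 4. Conclusion

We gave a direct proof of the shrinking theorem of Liers and Pardella for undirected networks with nonnegative real capacities. A lift with minimum sum of squared excesses is either a flow, or it displays sets $W$ and $T$ that violate both shrinking conditions. This yields the correspondence between flows together with local rerouting. The proof establishes existence and makes no claim about the running time of rerouting or of checking the conditions.
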